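# Polynomial Smoothed Oracle Complexity of the Analytic Center Cutting Plane Method for Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the analytic center cutting plane method in its plain form: central subgradient cuts, equal weights, and no deletion. Let $f$ be any convex 1-Lipschitz function on the unit cube of $\mathbb R^m$. Perturb it by a linear function whose gradient is uniform in the ball of radius $\sigma\le1$. We prove that the method reaches an $\epsilon$-minimizer of the perturbed function after an expected $O(m^7\sigma^{-2}L^2)$ oracle calls, where $L=\lceil\log_2(2\sqrt m/\epsilon)\rceil$. This holds for every choice of subgradients and of exact or approximate centers. If the approximate centers are drawn at random from Dikin ellipsoids of radius $\omega\le1/10$, the factor $L^2$ becomes $L\ln(mL/(\sigma\omega))$. Earlier bounds for this method, which need no perturbation, grow like $\epsilon^{-2}$.

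**Keywords:** Analytic center, cutting planes, column generation, smoothed analysis.

**AMS subject classification:** 90C25, 90C60, 68W40.

## 1 Introduction

We consider the minimization of a convex function $f$ over the cube $\Omega^0=[0,1]^m$. The function is accessible through an **oracle**, which returns a subgradient at any interior point. The subgradient defines a half-space containing every better point, so the search for an $\epsilon$-minimizer is a convex feasibility problem. Systems of convex inequalities $f_i(y)\le0$ lead to this problem with $f=\max_if_i$. So does column generation, where

$$f(y)=b^Ty+\max_{x\in X}\,(d-G^Ty)^Tx \tag{1.1}$$

is the Lagrangian dual function associated with linking constraints $Gx\le b$.

The method of Sonnevend [18], Goffin, Haurie and Vial [7] and Ye [21] queries the analytic center of all the inequalities collected so far. Goffin, Luo and Ye [8] proved that it finds a point of a set containing a ball of radius $\rho$ within $O(m^2/\rho^2)$ calls, up to logarithmic factors. They also showed that approximate centers, at four Newton steps each, are sufficient. For minimization this gives a bound growing like $\epsilon^{-2}$. Related estimates are due to Nesterov [14], Altman and Kiwiel [1] and Kiwiel [12]; see the survey [9].

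Bounds polynomial in $m$ and $\log(1/\epsilon)$ have been obtained by changing the algorithm. Atkinson and Vaidya [2] delete cuts. Vaidya [20] uses the volumetric barrier, and this line of work has led to the fast methods of [13, 10, 15]. We know of no such bound for the plain method, a gap also noted in [5]. Yet numerical examples, such as those in [4], suggest that its error decreases geometrically.

In this paper we prove such a bound in the smoothed model of Spielman and Teng [19]. We fix an arbitrary convex 1-Lipschitz function $f$, draw $\xi$ uniformly from the Euclidean ball of radius $\sigma\le1$, and apply the method to

$$f_\xi(y)=f(y)-\xi^Ty .$$

In (1.1) this is a perturbation of the right-hand side $b$. For $0<\epsilon\le1$ let $L=\lceil\log_2(2\sqrt m/\epsilon)\rceil$. We count the calls made until an $\epsilon$-minimizer of $f_\xi$ is queried, and obtain three results.

- The expected number of calls is $O(m^7\sigma^{-2}L^2)$. This remains true if an adversary who knows $\xi$ chooses the subgradients and the approximate centers (Theorem 6.1).
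- For every convex Lipschitz $f$ and almost every $\xi\in\mathbb R^m$, the number of calls is at most $CL^2\ln^2(L+1)$, with $C$ depending on $f$ and $\xi$ (Corollary 6.2).
- The tolerance in centering allowed by [8] improves the bound. If each query is drawn at random from a Dikin ellipsoid of radius $\omega\le1/10$ around an accurate center, the expectation is $O(m^7\sigma^{-2}L\ln(mL/(\sigma\omega)))$ (Theorem 7.1). Convergence is then linear up to a factor $\ln\ln(1/\epsilon)$.

No smoothness, growth condition or bound on the number of affine pieces is assumed. We do need exact subgradients of one convex function and central cuts. We make no claim about arbitrary separation oracles, deep cuts, or the unperturbed worst case.

In the smoothed analysis of the perceptron [3], the perturbation creates a large margin. That mechanism is not available here, because $\epsilon$ may be exponentially smaller than $\sigma$ and the target set stays small. Generic linear perturbations are known to give regular minimizers for semialgebraic functions [6]. We need a quantitative statement for all convex functions, with polynomial dependence on the dimension.

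The analysis of [8] bounds every slack by the diameter of the cube. We compare instead the slack of a cut at later queries with its slack at a nearly optimal point. A family of cuts for which this ratio is bounded is called *coherent*. Sections 3 and 4 show that a coherent family can delay the method only briefly. They adapt the potential inequality of [21, 8] and the determinant argument of [14, 8].

The new ingredient is Theorem 5.1. It covers all possible cuts at a given level of $f_\xi$ by weighted coherent families, whose expected total weight is bounded by an absolute constant. The weights are the normalized maximum likelihood construction of Shtarkov [17], taken before normalization, for a family of Gibbs densities on the space of subgradients.

## 2 Preliminaries

We write $B$ for the Euclidean unit ball, $\mathbf 1$ for the vector of ones, $\|v\|_M=(v^TMv)^{1/2}$ and $\ln^+t=\max\{0,\ln t\}$. Constants in $O(\cdot)$ are absolute. Unless stated otherwise, $f$ is convex and 1-Lipschitz on $\Omega^0$, $\xi\in B$, and $0<\epsilon\le1$.

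### 2.1 Approximate Centers

Let $\Omega=\{y: s=c-A^Ty\ge0\}$ be a polytope with nonempty interior, and let $S=\mathrm{diag}(s)$. As in [8], the potential and the max-potential are

$$\phi(y)=\sum_i\ln s_i,\qquad P(\Omega)=\max_y\phi(y).$$

The maximizer is the analytic center. For an interior point $y$ put

$$H(y)=AS^{-2}A^T,\qquad \delta(y)=\|\nabla\phi(y)\|_{H(y)^{-1}} .$$

We call $y$ an *$\eta$-center* if $\delta(y)\le\eta$. The following facts are from [8, Lemma 2.1 and Section 5]. The last two serve only to count Newton steps.

**Lemma 2.1** *i) $\delta(y)=\min\{\|Sx-\mathbf 1\|: Ax=0\}$.*

*ii) If $\eta<1$, a Newton step takes an $\eta$-center to an $\eta^2$-center.*

*iii) Suppose a cut is placed through an $\eta$-center, with $\eta\le0.15$. Then an explicit updating step gives an $(\eta+(1+\eta)/\sqrt2)$-center of the new polytope.*

### 2.2 The Algorithm

- **Step 0.** Describe $\Omega^0$ by its $2m$ facet inequalities and set $k=0$.
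- **Step 1.** Choose a $\frac12$-center $y^k$ of $\Omega^k$. Obtain $g_k\in\partial f(y^k)$ and put $a_k=g_k-\xi$. If $a_k=0$, stop, since $y^k$ minimizes $f_\xi$.
- **Step 2.** Form $\Omega^{k+1}$ by appending the inequality
$$s_k(y):=a_k^T(y^k-y)\ge0 .$$
Increase $k$ by one and go to Step 1.

Scaling $a_k$ has no effect on the centers, so this is the algorithm of [8] applied to $f_\xi$. We write $H_k$ for the matrix $H(y^k)$ of $\Omega^k$, and $r_k=\|a_k\|_{H_k^{-1}}$.

A *run* is any sequence of choices allowed by Step 1. For a run, $K$ denotes the least $k$ such that $y^k$ is an $\epsilon$-minimizer of $f_\xi$ on $\Omega^0$. The supremum of $K$ over all runs is $K^*(\xi,\epsilon)$.

### 2.3 The Gap Function

For $y\in\Omega^0$ and $\zeta\in\mathbb R^m$ let

$$F(\zeta)=\max_{y'\in\Omega^0}\{\zeta^Ty'-f(y')\},\qquad D(y,\zeta)=f(y)-\zeta^Ty+F(\zeta).$$

Thus $D(y,\zeta)$ is the optimality gap of $y$ for the function $f_\zeta$.

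**Lemma 2.2** *i) $D$ is continuous, nonnegative and convex in each argument. The differences $D(y',\cdot)-D(y,\cdot)$ and $D(\cdot,\zeta')-D(\cdot,\zeta)$ are affine.*

*ii) We have $g_k\in B$, $D(y^k,g_k)=0$, $\|a_k\|\le2$ and $D(\cdot,\xi)\le2\sqrt m$.*

*iii) For all $y\in\Omega^0$,*

$$s_k(y)=D(y,g_k)+D(y^k,\xi)-D(y,\xi). \tag{2.1}$$

**Proof.** Part (i) follows from the definition. Part (ii) follows from the subgradient inequality and the Lipschitz bound, because $y^k$ is interior and the cube has diameter $\sqrt m$. Both sides of (2.1) are affine in $y$, have gradient $-a_k$, and vanish at $y^k$. **Q.E.D.**

## 3 Max-Potential and the Charge of a Cut

Throughout Sections 3 and 4, the vector $\xi$ and the run are fixed. We begin with a version of [8, Lemma 4.1], stated in terms of the Hessian at the query point.

**Lemma 3.1** $P(\Omega^{k+1})\le P(\Omega^k)+\ln(4r_k)$.

**Proof.** Let $\phi$ be the potential of $\Omega^k$. Take $y$ in the interior of $\Omega^{k+1}$ and put $t=\|y-y^k\|_{H_k}$. For each inequality of $\Omega^k$, let $1+p_i$ be the ratio of its slack at $y$ to its slack at $y^k$. Then

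$$\|p\|=t,\qquad \sum_ip_i=\nabla\phi(y^k)^T(y-y^k)\le t/2 .$$

The function $\psi(x)=\int_0^1\theta(1+\theta x)^{-1}d\theta$ decreases on $(-1,\infty)$ and satisfies $\ln(1+x)=x-x^2\psi(x)$. Since $p_i\le t$,

$$\phi(y)-\phi(y^k)=\sum_i\ln(1+p_i)\le\frac t2-t^2\psi(t)=\ln(1+t)-\frac t2 .$$

The new slack satisfies $s_k(y)\le r_kt$. Hence

$$\phi(y)+\ln s_k(y)\le P(\Omega^k)+\ln r_k+\ln\big(t(1+t)e^{-t/2}\big).$$

Finally, $t(1+t)e^{-t/2}\le2/e+16/e^2<4$. **Q.E.D.**

Let $h_\ell=2^{1-\ell}\sqrt m$, so that $h_L\le\epsilon$. Each $k<K$ has a unique *level* $\ell\in\{0,\dots,L-1\}$ such that

$$h_\ell/2<D(y^k,\xi)\le h_\ell .$$

Fix a minimizer $y^*$ of $f_\xi$ and define

$$z=(1-\vartheta)y^*+\tfrac\vartheta2\mathbf 1,\qquad \vartheta=2^{-L-1},\qquad u_k=s_k(z).$$

By convexity, $D(z,\xi)\le2\vartheta\sqrt m\le\epsilon/2$. If $k<K$ has level $\ell$, then (2.1) gives

$$u_k\ge D(y^k,\xi)-\epsilon/2\ge\tfrac12D(y^k,\xi)\ge\max\{\epsilon/2,\;h_\ell/4\}. \tag{3.1}$$

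The *charge* of the cut $k<K$ is

$$\chi_k=\ln^+(4e\,r_k/u_k).$$

**Lemma 3.2** *For every finite $n\le K$,*

$$n\le3mL+\sum_{k<n}\chi_k .$$

**Proof.** The $2m$ initial slacks at $z$ are at least $\vartheta/2$, and $P(\Omega^0)=-2m\ln2$. Evaluating the potential of $\Omega^n$ at $z$ and using Lemma 3.1, we get

$$2m\ln(\vartheta/2)+\sum_{k<n}\ln u_k\le P(\Omega^n)\le-2m\ln2+\sum_{k<n}\ln(4r_k).$$

Now use $\ln(4r_k/u_k)\le\chi_k-1$ and $2\ln(1/\vartheta)=2(L+1)\ln2\le3L$. **Q.E.D.**

## 4 Coherent Families of Cuts

Let $\kappa\ge1$. A finite set $J$ of indices smaller than $K$ is *$\kappa$-coherent* if

$$s_i(y^j)\le\kappa u_i\qquad\text{for all } i,j\in J \text{ with } i<j .$$

Every subset of a $\kappa$-coherent set is $\kappa$-coherent. The total charge of such a set has a bound that is independent of its size.

**Lemma 4.1** *Let $J$ be $\kappa$-coherent. Suppose a positive definite matrix $M$ and a number $\Lambda\ge1$ satisfy*

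$$H_j\succeq M,\qquad\|a_j\|_{M^{-1}}\le\Lambda u_j\qquad(j\in J).$$

*Then*

$$\sum_{j\in J}\chi_j\le2^{10}m\kappa^2\ln(32\Lambda).$$

**Proof.** We may discard the indices with $\chi_j=0$. For $j\in J$ define

$$v_j=\frac{a_j}{\kappa u_j},\qquad M_j=M+\sum_{i\in J,\,i<j}v_iv_i^T,\qquad x_j=v_j^TM_j^{-1}v_j .$$

Coherence gives

$$H_j\succeq\sum_{i\in J,\,i<j}\frac{a_ia_i^T}{s_i(y^j)^2}\succeq M_j-M .$$

Hence $2H_j\succeq M_j$ and $x_j\ge r_j^2/(2\kappa^2u_j^2)$. Put $\beta=2^{10}\kappa^2$. By Bernoulli's inequality and $2^9\ge16e^3$,

$$\beta\ln(1+x_j)\ge\ln(1+\beta x_j)\ge\ln(2^9r_j^2/u_j^2)\ge2\chi_j+1 . \tag{4.1}$$

The rank-one determinant formula and the inequality of arithmetic and geometric means give

$$\prod_{j\in J}(1+x_j)=\det\Big(I+\sum_{j\in J}M^{-1/2}v_jv_j^TM^{-1/2}\Big)\le\Big(1+\frac{|J|\Lambda^2}{m\kappa^2}\Big)^m .$$

Sum (4.1) over $J$ and write $t=|J|/(\beta m)$. This yields

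$$2\sum_{j\in J}\chi_j\le\beta m\big[\ln(1+2^{10}\Lambda^2t)-t\big]\le\beta m\ln(2^{10}\Lambda^2).$$

The last step uses $1+\alpha t\le\alpha e^t$ for $\alpha\ge1$. **Q.E.D.**

**Lemma 4.2** *Every $\kappa$-coherent set has total charge at most $2^{13}m\kappa^2L$.*

**Proof.** The inequalities of the cube give $H_j\succeq8I$. Take $M=8I$. By (3.1), $\|a_j\|_{M^{-1}}\le1\le2u_j/\epsilon\le2^Lu_j$. Apply Lemma 4.1 with $\Lambda=2^L$. **Q.E.D.**

## 5 A Covering Theorem for Perturbed Convex Functions

This section does not involve the algorithm. Fix $h>0$ and $0<\sigma\le1$, and put

$$T=mh/\sigma,\qquad R=3mT=3m^2h/\sigma .$$

A *subgradient pair* is a pair $(y,g)\in\Omega^0\times B$ with $D(y,g)=0$. Its set of *witnesses* is

$$W(y,g)=\frac1{m+1}\,g+\frac m{m+1}\,\{\zeta\in B: D(y,\zeta)\le R\}\subset B .$$

The next lemma shows that $D(y',g)$ is small whenever $(y,g)$ and $(y',g')$ have a common witness.

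**Lemma 5.1** *Let $\zeta\in W(y,g)$. Then $D(y,\zeta)\le R$, and for all $y'\in\Omega^0$,*

$$D(y',g)\le(m+1)D(y',\zeta)+mR .$$

**Proof.** Write $(m+1)\zeta=g+m\zeta'$ with $D(y,\zeta')\le R$. The first claim follows by convexity. The function $E=D(y',\cdot)-D(y,\cdot)$ is affine, so

$$D(y',g)=E(g)=(m+1)E(\zeta)-mE(\zeta').$$

Since $D\ge0$, we have $E(\zeta)\le D(y',\zeta)$ and $E(\zeta')\ge-R$. **Q.E.D.**

To each $y\in\Omega^0$ we attach a probability density on $B$:

$$\mu_y(\zeta)=\frac{e^{-D(y,\zeta)/T}}{Z(y)},\qquad Z(y)=\int_Be^{-D(y,\zeta)/T}d\zeta .$$

Such a density concentrates where $D=O(mT)$, a fact familiar from simulated annealing [11]. We need it in the following form.

**Lemma 5.2** *For every subgradient pair, $\int_{W(y,g)}\mu_y\ge1/(2e)$.*

**Proof.** For $0<t\le1$, convexity gives $D(y,(1-t)g+t\zeta)\le tD(y,\zeta)$. Thus, for every Borel set $X\subset B$,

$$\int_{(1-t)g+tX}e^{-D(y,\zeta)/T}d\zeta\ \ge\ t^m\int_Xe^{-tD(y,\zeta)/T}d\zeta . \tag{5.1}$$

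Taking $t=1/2$ and $X=B$ gives $\int_Be^{-D(y,\zeta)/(2T)}d\zeta\le2^mZ(y)$. Consequently the set where $D(y,\zeta)>R$ has $\mu_y$-probability at most

$$2^me^{-R/(2T)}=(2e^{-3/2})^m\le\tfrac12 .$$

Now apply (5.1) with $t=m/(m+1)$ and $X=\{\zeta\in B: D(y,\zeta)\le R\}$. Since $t^m\ge1/e$, the right-hand side is at least $Z(y)/(2e)$. **Q.E.D.**

For $\xi\in\mathbb R^m$ and $\zeta\in B$ define

$$\nu_\xi(\zeta)=\max_{y\in\Omega^0}\ \mu_y(\zeta)\,e^{-D(y,\xi)/h},\qquad Q(\xi)=\int_B\nu_\xi(\zeta)\,d\zeta . \tag{5.2}$$

By compactness, $\nu_\xi(\zeta)$ is continuous in $(\xi,\zeta)$, and $Q$ is continuous.

**Theorem 5.1** *i) Every subgradient pair with $D(y,\xi)\le h$ satisfies*

$$\int_{W(y,g)}\nu_\xi(\zeta)\,d\zeta\ge\frac1{2e^2}.$$

*ii) If $\xi$ is uniform in $\sigma B$, then $\mathbb E\,Q(\xi)\le e$.*

**Proof.** i) For such a pair we have $\nu_\xi\ge\mu_y/e$, and Lemma 5.2 applies.

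ii) Let $\lambda=h/T=\sigma/m$. The logarithm of the expression maximized in (5.2) is

$$\left[\frac{(\xi+\lambda\zeta)^Ty-(1+\lambda)f(y)}h-\ln Z(y)\right]-\frac{F(\xi)+\lambda F(\zeta)}h .$$

The last term does not involve $y$. The bracket depends on $(\xi,\zeta)$ only through $w=\xi+\lambda\zeta$. So for each $w$ there is a single point $y(w)$ that attains the maximum for all pairs $(w-\lambda\zeta,\zeta)$. Since $D\ge0$, it follows that

$$\int_B\nu_{w-\lambda\zeta}(\zeta)\,d\zeta\le\int_B\mu_{y(w)}(\zeta)\,d\zeta=1\qquad\text{for every } w .$$

If $\xi\in\sigma B$ and $\zeta\in B$, then $w\in(\sigma+\lambda)B$. The change of variables $(\xi,\zeta)\mapsto(w,\zeta)$ has Jacobian one, so

$$\int_{\sigma B}Q(\xi)\,d\xi\le\int_{(\sigma+\lambda)B}\int_B\nu_{w-\lambda\zeta}(\zeta)\,d\zeta\,dw\le\mathrm{vol}\big((\sigma+\lambda)B\big).$$

Dividing by $\mathrm{vol}(\sigma B)$ gives $\mathbb E\,Q\le(1+1/m)^m\le e$. **Q.E.D.**

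## 6 The Method on a Perturbed Problem: Convergence and Complexity

We apply Section 5 once for each level. Let $W_\ell$, $\nu_{\ell,\xi}$ and $Q_\ell$ be the objects obtained with $h=h_\ell$, and set

$$\kappa=40m^3/\sigma,\qquad \bar Q(\xi)=\sum_{\ell=0}^{L-1}Q_\ell(\xi).$$

The function $\bar Q$ does not depend on the run. If $\xi$ is uniform in $\sigma B$, then $\mathbb E\,\bar Q\le eL$.

Given a run, a finite $n\le K$ and a point $\zeta\in B$, let

$$J_\ell(\zeta)=\{k<n: k\text{ has level }\ell\text{ and }\zeta\in W_\ell(y^k,g_k)\}.$$

**Lemma 6.1** *i) Each set $J_\ell(\zeta)$ is $\kappa$-coherent.*

*ii) Suppose the numbers $x_k\ge0$ have sum at most $\Xi$ over every set $J_\ell(\zeta)$. Then $\sum_{k<n}x_k\le16\,\Xi\,\bar Q(\xi)$.*

**Proof.** i) Let $i,j\in J_\ell(\zeta)$ and $h=h_\ell$. Lemma 5.1 gives $D(y^j,\zeta)\le R$, and hence $D(y^j,g_i)\le(2m+1)R$. By (2.1) and (3.1),

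$$s_i(y^j)\le(2m+1)R+h\le10m^3h/\sigma\le\kappa u_i .$$

ii) Theorem 5.1(i) gives

$$\frac1{2e^2}\sum_{k<n\text{ of level }\ell}x_k\ \le\ \int_B\nu_{\ell,\xi}(\zeta)\sum_{k\in J_\ell(\zeta)}x_k\;d\zeta\ \le\ \Xi\,Q_\ell(\xi).$$

Sum over $\ell$ and use $2e^2<16$. **Q.E.D.**

Expectations of $K^*$ below may be read as upper expectations, since the proof bounds $K^*$ by a continuous function.

**Theorem 6.1** *Let $f$ be convex and 1-Lipschitz on $[0,1]^m$, let $\sigma,\epsilon\in(0,1]$, and let $\xi$ be uniform in $\sigma B$. Then*

$$\mathbb E\,K^*(\xi,\epsilon)=O(m^7\sigma^{-2}L^2).$$

**Proof.** Lemmas 4.2 and 6.1 bound $\sum_{k<n}\chi_k$ by $2^{17}m\kappa^2L\,\bar Q(\xi)$. This holds for every run and every finite $n\le K$. Lemma 3.2 therefore gives

$$K^*(\xi,\epsilon)\le3mL+2^{17}m\kappa^2L\,\bar Q(\xi). \tag{6.1}$$

Take expectations. **Q.E.D.**

The implementation in [8] maintains $\frac1{100}$-centers with one updating step and four Newton steps per cut. Its expected number of Newton steps thus obeys the same bound. By Markov's inequality, with probability at least $1-p$ its number of arithmetic operations is polynomial in $m$, $L$, $1/\sigma$ and $1/p$.

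The theorem also applies to a system $f_i(y)\le\xi^Ty$ of convex 1-Lipschitz functions, if the oracle reports a most violated inequality. Whenever some point of the cube satisfies all the inequalities with margin $\epsilon$, the method finds a solution within $K^*(\xi,\epsilon)+1$ calls.

The definition of $K^*$ makes sense for all $\xi\in\mathbb R^m$. It is unchanged when $f$, $\xi$ and $\epsilon$ are divided by the same positive number. We use this in the next two results.

**Corollary 6.1** *Let $f$ and $\epsilon$ be as in Theorem 6.1, and let $\xi\sim N(0,\varsigma^2I)$ with $0<\varsigma\le1/\sqrt m$. Then $\mathbb E\,K^*(\xi,\epsilon)=O(m^6\varsigma^{-2}L^2)$.*

**Proof.** The first $m$ coordinates of a uniform point on the unit sphere of $\mathbb R^{m+2}$ are uniform in $B$. So $\xi$ is uniform in a ball of random radius $\rho$, where $\rho^2/\varsigma^2$ is chi-square with $m+2$ degrees of freedom.

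Condition on $\rho$ and apply Theorem 6.1, after dividing the data by $\rho$ if $\rho>1$. The conditional expectation is $O(m^7L^2(\rho^{-2}+\rho^2))$. Finally, $\mathbb E\rho^{-2}=1/(m\varsigma^2)\ge1$ and $\mathbb E\rho^2\le3$. **Q.E.D.**

**Corollary 6.2** *Let $f$ be convex and Lipschitz on $[0,1]^m$. For almost every $\xi\in\mathbb R^m$ there is a constant $C=C(f,\xi)$ such that*

$$K^*(\xi,\epsilon)\le CL^2\ln^2(L+1)\qquad\text{for all }\epsilon\in(0,1].$$

**Proof.** Suppose first that $f$ is 1-Lipschitz, and take $\sigma=1$. The functions $Q_\ell$ do not depend on $\epsilon$. The series

$$\sum_{\ell\ge0}\frac{Q_\ell(\xi)}{(\ell+1)\ln^2(\ell+2)}$$

has finite expectation, so it converges for almost every $\xi\in B$. For such $\xi$, the quantity $\bar Q(\xi)$ is at most $L\ln^2(L+1)$ times its sum, and (6.1) gives the claim. For the general case, apply this to $f/N$ for all large integers $N$. **Q.E.D.**

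For symmetric functions no perturbation is needed, and the dependence on $m$ is much smaller.

**Theorem 6.2** *Let $f$ be convex and 1-Lipschitz on $\mathbb R^m$. Suppose that $f(y^*+v)=f(y^*-v)$ for some $y^*\in\Omega^0$ and all $v$. Then $K^*(0,\epsilon)=O(mL^2)$.*

**Proof.** The point $y^*$ minimizes $f$, and we use it to define $z$. Let $i$ and $j$ have the same level $\ell$, and put $y'=2y^*-y^j$. Then

$$s_i(y')\ge f(y^i)-f(y')=f(y^i)-f(y^j)\ge-h_\ell/2\ge-2u_i .$$

Also $s_i(y^*)\le u_i+\|z-y^*\|\le u_i+\epsilon/2\le2u_i$. Hence $s_i(y^j)=2s_i(y^*)-s_i(y')\le6u_i$. Every finite set of indices of one level is thus 6-coherent, and Lemmas 3.2 and 4.2 give the result. **Q.E.D.**

## 7 Random Approximate Centers: Nearly Linear Convergence

One factor $L$ in Theorem 6.1 comes from the choice $M=8I$ in Lemma 4.2. A better matrix is available if the sublevel set containing the query also contains a small Dikin ellipsoid around it. Randomizing the query makes this likely.

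Fix $0<\omega\le1/10$ and select the query in Step 1 as follows.

- **Random centering.** Compute a $\frac1{100}$-center $\hat y^k$ of $\Omega^k$, and let $\hat H_k=H(\hat y^k)$. Draw $y^k$ uniformly from $\{y:\|y-\hat y^k\|_{\hat H_k}\le\omega\}$.

The points $\hat y^k$ and the subgradients may be chosen by any measurable rule that does not use future draws.

Let $\hat S$ be the diagonal matrix of slacks at $\hat y^k$. The slacks at $y^k$ are $\hat S(\mathbf 1+p)$ with $\|p\|\le\omega$. Hence, for all $x$ and $v$,

$$\|Sx-\mathbf 1\|\le(1+\omega)\|\hat Sx-\mathbf 1\|+\omega,\qquad\|v\|_{\hat H_k}\le2\|v\|_{H_k}. \tag{7.1}$$

By Lemma 2.1(i), $\delta(y^k)\le0.111$. The resulting sequence is therefore a run in the sense of Section 2.2. By Lemma 2.1(ii) and (iii), one updating step and seven Newton steps produce $\hat y^{k+1}$, because $0.964^{128}<1/100$.

Fix $\xi$, and let $\Gamma_\ell=\{y\in\Omega^0: D(y,\xi)\le h_\ell\}$. For $k<K$ of level $\ell$, let $\tau_k$ be the largest $\tau\in[0,1]$ such that

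$$\{y^k+v:\|v\|_{H_k}\le\tau\}\subset\Gamma_\ell .$$

Put $q=2mL/\omega$ and $t_0=(16q)^{-2}$. We call $k$ *regular* if $\tau_k\ge t_0$. Let $\chi_k'=\chi_k$ if $k<K$ and $k$ is not regular, and let $\chi'_k=0$ otherwise.

**Lemma 7.1** *Conditionally on any history preceding the draw of $y^k$, the expectation of $\chi_k'$ is at most $1/2$.*

**Proof.** Use coordinates in which $\hat H_k=I$, so that $y^k$ is uniform in a ball $\mathcal B$ of radius $\omega$. Suppose $k$ has level $\ell$ and $\tau_k<t\le1$. By (7.1), $y^k$ lies in the convex set $\Gamma_\ell\cap\mathcal B$, within distance $2t$ of its boundary.

The volume of this inner layer is at most $2t$ times the surface area of the set. Surface area is monotone under inclusion of convex sets [16], and that of $\mathcal B$ is $(m/\omega)\mathrm{vol}(\mathcal B)$. Summing over the $L$ levels, we obtain

$$\Pr(k<K,\ \tau_k<t)\le qt. \tag{7.2}$$

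Now take $v=\tau_kH_k^{-1}a_k/r_k$. Then $y^k+v\in\Gamma_\ell$, and the subgradient inequality gives

$$h_\ell\ge D(y^k+v,\xi)\ge h_\ell/2+\tau_kr_k .$$

By (3.1), $\tau_kr_k\le2u_k$. Thus $\chi_k\le\ln(8e/\tau_k)\le4\tau_k^{-1/2}$. Integrating with the help of (7.2),

$$\mathbb E\,\chi_k'\le4\Big(t_0^{-1/2}\,qt_0+\int_0^{t_0}\tfrac12t^{-3/2}\,qt\,dt\Big)=8q\sqrt{t_0}=\tfrac12 .$$

**Q.E.D.**

**Lemma 7.2** *The regular indices of any set $J_\ell(\zeta)$ have total charge at most $2^{10}m\kappa^2\ln(32\Lambda)$, where $\Lambda=\sqrt m\,\kappa/t_0$.*

**Proof.** Let $J$ be the set of these indices, assumed nonempty, and let $h=h_\ell$. Consider the compact convex sets

$$\Pi=\{y\in\Gamma_\ell: D(y,\zeta)\le2R+h\},\qquad\Pi_0=\tfrac12(\Pi-\Pi).$$

Let $j\in J$ and $\|v\|_{H_j}\le t_0$, so that $y^j\pm v\in\Gamma_\ell$. The functions $D(\cdot,\zeta)$ and $D(\cdot,\xi)$ differ by an affine function and have the same second differences. Hence

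$$D(y^j+v,\zeta)+D(y^j-v,\zeta)-2D(y^j,\zeta)\le h+h-2(h/2)=h .$$

Since $D\ge0$ and $D(y^j,\zeta)\le R$, both points $y^j\pm v$ lie in $\Pi$. Therefore

$$\{v:\|v\|_{H_j}\le t_0\}\subset\Pi_0 . \tag{7.3}$$

For $y\in\Pi$, Lemma 5.1 gives $0\le D(y,g_j)\le(m+1)(2R+h)+mR$. We also have $0\le D(y,\xi)\le h$. By (2.1) and (3.1), the oscillation of $s_j$ on $\Pi$ is at most

$$(3m+2)R+(m+2)h\le18m^3h/\sigma\le2\kappa u_j .$$

Thus

$$|a_j^Tv|\le\kappa u_j\qquad(v\in\Pi_0). \tag{7.4}$$

John's theorem for symmetric convex bodies [16] provides a positive definite matrix $N$ with

$$\Pi_0\subset\{v:\|v\|_N\le1\}\subset\sqrt m\,\Pi_0 .$$

Let $M=t_0^2N$. Then (7.3) gives $H_j\succeq M$, and (7.4) gives $\|a_j\|_{M^{-1}}\le\Lambda u_j$. The set $J$ is $\kappa$-coherent by Lemma 6.1(i), so Lemma 4.1 applies. **Q.E.D.**

**Theorem 7.1** *Under the assumptions of Theorem 6.1, use random centering with $0<\omega\le1/10$. Then, with the expectation taken over $\xi$ and the draws,*

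$$\mathbb E\,K=O\Big(\frac{m^7}{\sigma^2}\,L\,\ln\frac{mL}{\sigma\omega}\Big).$$

**Proof.** Fix $\xi$. By (6.1), $K$ is bounded, so we may take $n=K$. Apply Lemma 6.1(ii) to the charges of the regular indices, using Lemma 7.2. Together with Lemma 3.2 this gives

$$K\le3mL+2^{14}m\kappa^2\ln(32\Lambda)\,\bar Q(\xi)+\sum_{k\ge0}\chi_k' .$$

The event $K\ge k$ is determined before $y^k$ is drawn, and $\chi'_k$ vanishes outside it. By Lemma 7.1, the last sum has conditional expectation at most

$$\tfrac12\sum_{k\ge0}\Pr(K\ge k\mid\xi)=\tfrac12\big(\mathbb E[K\mid\xi]+1\big).$$

It follows that

$$\mathbb E[K\mid\xi]\le1+6mL+2^{15}m\kappa^2\ln(32\Lambda)\,\bar Q(\xi).$$

To finish, use $\mathbb E\,\bar Q\le eL$ and $\ln(32\Lambda)=O(\ln(mL/(\sigma\omega)))$. **Q.E.D.**

The radius $\omega$ enters only through its logarithm, so a very small amount of noise in the centers is enough.

The dependence on $\epsilon$ in Theorem 7.1 is best possible for this method, up to the factor $\ln L$. To see this, take $m=1$, $f(y)=y$ and $\sigma\le1/2$. Put $y^{-1}=1$ for the upper end of the interval, and let $\Sigma=\sum_{i=-1}^{k-1}1/(y^i-y^k)$. The condition $\delta(y^k)\le1/2$ implies $1/3\le y^k\Sigma\le3$. The upper inequality gives $y^k\le\frac34y^{k-1}$ for every $k$, and hence $\Sigma\le16/y^{k-1}$. The lower one then gives $y^k\ge y^{k-1}/48$. So the length of every run grows at least linearly in $L$.

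We do not know whether exact centers also admit a bound nearly linear in $L$, and we have no reason to think that the exponent of $m$ is sharp.

## References

[1] A. Altman and K. C. Kiwiel, "A note on some analytic center cutting plane methods for convex feasibility and minimization problems", *Computational Optimization and Applications* **5** (1996) 175–180.

[2] D. S. Atkinson and P. M. Vaidya, "A cutting plane algorithm for convex programming that uses analytic centers", *Mathematical Programming* **69** (1995) 1–43.

[3] A. Blum and J. Dunagan, "Smoothed analysis of the perceptron algorithm for linear programming", *Proceedings of SODA*, 2002.

[4] S. Boyd, L. Vandenberghe and J. Skaf, "Analytic center cutting-plane method", notes for EE364b, Stanford University, 2008.

[5] D. Dadush, C. Hojny, S. Huiberts and S. Weltge, "A simple method for convex optimization in the oracle model", arXiv:2011.08557.

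[6] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization", *SIAM Journal on Optimization* **26** (2016) 513–534.

[7] J.-L. Goffin, A. Haurie and J.-P. Vial, "Decomposition and nondifferentiable optimization with the projective algorithm", *Management Science* **38** (1992) 284–302.

[8] J.-L. Goffin, Z.-Q. Luo and Y. Ye, "Complexity analysis of an interior cutting plane method for convex feasibility problems", *SIAM Journal on Optimization* **6** (1996) 638–652. Numbering refers to the version of June 1994.

[9] J.-L. Goffin and J.-P. Vial, "Convex nondifferentiable optimization: a survey focussed on the analytic center cutting plane method", *Optimization Methods and Software* **17** (2002) 805–867.

[10] H. Jiang, Y. T. Lee, Z. Song and S. C. Wong, "An improved cutting plane method for convex optimization, convex-concave games and its applications", *Proceedings of STOC*, 2020, 944–953.

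[11] A. T. Kalai and S. Vempala, "Simulated annealing for convex optimization", *Mathematics of Operations Research* **31** (2006) 253–266.

[12] K. C. Kiwiel, "Efficiency of the analytic center cutting plane method for convex minimization", *SIAM Journal on Optimization* **7** (1997) 336–346.

[13] Y. T. Lee, A. Sidford and S. C. Wong, "A faster cutting plane method and its implications for combinatorial and convex optimization", *Proceedings of FOCS*, 2015, 1049–1065.

[14] Y. Nesterov, "Complexity estimates of some cutting plane methods based on the analytic barrier", *Mathematical Programming* **69** (1995) 149–176.

[15] M. Obozov and A. Gasnikov, "Optimal oracle complexity across all dimensions with quadratic work per iteration", arXiv:2612.37288.

[16] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press, 2014.

[17] Yu. M. Shtarkov, "Universal sequential coding of single messages", *Problems of Information Transmission* **23** (1987) 175–186.

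[18] G. Sonnevend, "New algorithms in convex programming based on a notion of 'centre' (for systems of analytic inequalities) and on rational extrapolation", in *Trends in Mathematical Optimization*, Birkhäuser, 1988, 311–327.

[19] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time", *Journal of the ACM* **51** (2004) 385–463.

[20] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets", *Mathematical Programming* **73** (1996) 291–341.

[21] Y. Ye, "A potential reduction algorithm allowing column generation", *SIAM Journal on Optimization* **2** (1992) 7–20.
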